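# Sharp sampling thresholds and the limits of variational inference for the stochastic block model with missing links

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for variational inference in the stochastic block model with missing links require each pair of nodes to be observed with probability $p\gg\log(n)/n$. We determine how far $p$ can be lowered when the target is the vector of community proportions and the matrix of connection probabilities between communities. We consider a fixed number $k$ of communities with distinct expected degrees, and parameters bounded away from $0$ and $1$.

The local minimax rate is $1\wedge\big(n(1\wedge np)^{2h-1}\big)^{-1/2}$, where $h\in\{2,\dots,k\}$ is an explicit function of the parameter. Consistent estimation is therefore possible exactly when $p\gg n^{-2h/(2h-1)}$. For almost every parameter, $h$ is the least integer for which there are at least $k$ rooted trees with at most $h$ vertices. For matrices of rank one, $h=k$. The rate is attained in polynomial time, and by the maximum likelihood estimator when $np\le1/3$.

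The variational approximation cannot follow. Provided that $n^2p\gg\log n$, it is inconsistent at every such parameter when $np$ is below a constant, and on an open set of parameters whenever $np$ is bounded.

## 1 Introduction

The likelihood of the stochastic block model is a sum over exponentially many label functions, and it is usually replaced by a mean-field lower bound. Celisse, Daudin and Pierre [6] and Bickel et al. [3] gave conditions under which this replacement is asymptotically harmless, and Mariadassou and Tabouy [13] extended them to sampled networks. Gaucher and Klopp [7] considered networks in which each pair is observed with probability $p\gg\log(n)/n$, under the assumption that the communities have distinct expected degrees. They proved that the variational labels coincide with the maximum likelihood labels and with the true ones. From this they deduced a risk bound of minimax order for the $n\times n$ matrix of connection probabilities. More recently, Liu, Wang and Yue [11] analysed the variational EM iterations on fully observed sparse networks with diverging degree.

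In all these results, most labels can be recovered. This is no longer so when $np$ is bounded: a positive fraction of the nodes then belongs to no observed pair, and the $n\times n$ matrix cannot be estimated consistently. The global parameters $(\alpha,Q)$ face no such obstacle. Two questions arise. How many pairs must be observed in order to learn $(\alpha,Q)$? Does the variational approximation remain as good as the likelihood down to that level?

The first question has been studied at bounded degree. For two symmetric communities, Mossel, Neeman and Sly [14] showed that the parameters cannot be estimated below the Kesten–Stigum threshold. Abbe, Li and Sly [1] gave an algorithm for general models above a generalized version of this threshold. Castillo and Orbanz [5] showed that uniform rates deteriorate near the Erdős–Rényi model. When degrees differ between communities, the method of moments of Bickel, Chen and Levina [2], which counts acyclic subgraphs, remains usable at bounded degree.

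The work closest to ours is the graph pencil method of Gunderson, Bravo-Hermsdorff and Orbanz [9]. It recovers a model with distinct degrees from the exact densities of stars and double stars with at most $2k-1$ edges. Grzesik, Král' and Pikhurko [8] proved that graphs with $2k+1$ vertices determine such a model among all graphons. Sogan and Rebafka [16] used rooted subgraph densities to separate latent positions. To our knowledge, neither the least size of the trees that identify a given model, nor the minimax rate when $np\to0$, has been determined.

### 1.1 Contribution and outline

In Section 2 we attach to each parameter an integer $h$, its *tree index*. Under the assumptions of [7], with $k$ fixed, Theorem 1 gives matching upper and lower bounds on the local minimax risk at every sampling rate. It also covers sparse networks with a known sparsity factor. The lower bound rests on an explicit rank-one perturbation of $Q$, which is invisible on all trees with at most $2h-2$ edges.

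Theorem 2 computes $h$ for almost every matrix of each rank. For almost every parameter, the trees that are needed have a number of edges of order $\log k$, compared with $2k-1$ in [9].

Section 3 answers the second question in the negative, for dense networks with missing links. The maximum likelihood estimator attains the optimal rate when $np\le1/3$ (Theorem 3). The variational estimator cannot be consistent at all parameters unless $np\to\infty$ (Theorem 4, which assumes $n^2p\gg\log n$). Thus the condition $p\gg\log(n)/n$ can be relaxed by at most a logarithmic factor for variational inference, but by a power of $n$ for the likelihood that it approximates. Section 4 gives examples, and the proofs are in Appendix A.

### 1.2 Notations

We write $[k]=\{1,\dots,k\}$, $x\wedge y=\min(x,y)$, and $\odot$ for the Hadamard product. Products of vectors of $\mathbb R^k$ are taken coordinatewise, and $\langle f,g\rangle_\alpha=\sum_a\alpha_af(a)g(a)$. The norm $\|\cdot\|$ is the largest absolute entry, and $\operatorname{osc}(Q)=\max_{a,b}Q_{ab}-\min_{a,b}Q_{ab}$. A graph $T$ has $v(T)$ vertices and $e(T)$ edges. The positive constants $c,C$ may change from line to line. They may depend on $k$, on the parameter space and on the true parameter, but not on $n$, $p$ or $\rho$.

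## 2 Minimax estimation in the stochastic block model with missing links

### 2.1 Network model and missing data scheme

Fix $k\ge2$ and let $\theta=(\alpha,Q)$. The labels $z(1),\dots,z(n)$ are i.i.d. with law $\alpha$. Given the labels, the entries $A_{ij}$, $i<j$, of the symmetric adjacency matrix are independent, with
$$A_{ij}\sim\operatorname{Bernoulli}\big(\rho\,Q_{z(i)z(j)}\big).$$
The sampling matrix $X$ has i.i.d. $\operatorname{Bernoulli}(p)$ entries above the diagonal, independent of $(z,A)$. We observe $(X,X\odot A)$. The numbers $p,\rho\in(0,1]$ are known and may depend on $n$. The two settings of [7] correspond to $\rho=1$ and to $p=1$. We put
$$\lambda=np\rho,\qquad N_j=n\,(1\wedge\lambda)^j .$$

We use the assumptions of [7], with an explicit choice of the compact parameter space.

- **A.1** For some fixed $\kappa\in(0,1/k)$, the parameter space is
$$\Xi=\Big\{(\alpha,Q):\ \textstyle\sum_a\alpha_a=1,\ \alpha_a\ge\kappa,\ Q\in[\kappa,1-\kappa]^{k\times k}_{\rm sym}\Big\}.$$
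- **A.2** The true parameter $\theta^*$ lies in the relative interior of $\Xi$.
- **A.3** The degree vector $d=Q\alpha$ has pairwise distinct coordinates at $\theta^*$.

By [14], Assumption A.3 cannot simply be dropped. The set $\Xi$ is convex, of dimension $D=k-1+k(k+1)/2$. The loss is
$$\Delta(\theta,\theta')=\min_\sigma\|\theta^\sigma-\theta'\|,$$
where $\theta^\sigma$ is obtained from $\theta$ by applying the permutation $\sigma$ to the communities.

### 2.2 The tree index

Let $T$ be a tree with root $o$, and give its vertices i.i.d. labels $\xi_u$ with law $\alpha$. Define
$$f_T(a)=\mathbb E\Big[\prod_{uv\in E(T)}Q_{\xi_u\xi_v}\,\Big|\,\xi_o=a\Big],\qquad t_T(\theta)=\langle f_T,\mathbf 1\rangle_\alpha .$$
The density $t_T$ does not depend on the root. The *branches* of $T$ are the subtrees rooted at the children of $o$. If they are $S_1,\dots,S_j$, then
$$f_T=\prod_{i\le j}Kf_{S_i},\qquad K=Q\operatorname{diag}(\alpha).\tag{1}$$
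Let $V_j(\theta)$ be the span of the vectors $f_T$ over all rooted trees with at most $j$ vertices. The **tree index** of $\theta$ is
$$h(\theta)=\min\{j:\ V_j(\theta)=\mathbb R^k\}.$$
Stars rooted at their centre give the vectors $\mathbf 1,d,d^2,\dots$. By the Vandermonde determinant, A.3 implies $2\le h(\theta^*)\le k$.

### 2.3 The minimax rate

Let $\mathcal T$ be the set of unrooted trees with between $1$ and $2k-1$ edges. For $T\in\mathcal T$, set
$$\widehat t_T=\frac{(n-v(T))!}{n!\,(p\rho)^{e(T)}}\sum_{\varphi}\prod_{uv\in E(T)}(X\odot A)_{\varphi(u)\varphi(v)},$$
where $\varphi$ ranges over the injections of the vertices of $T$ into $[n]$. Let $\Xi_n\subset\Xi$ be an $n^{-1/2}$-net with $O(n^{D/2})$ points, and define
$$\widehat\theta^{\,TREE}\in\operatorname*{arg\,min}_{\theta\in\Xi_n}\ \max_{T\in\mathcal T}\ \sqrt{N_{e(T)}}\,\big|\widehat t_T-t_T(\theta)\big| .\tag{2}$$
This estimator does not use $h(\theta^*)$. For fixed $k$, it can be computed in time polynomial in $n$.

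**Theorem 1.** *Assume A.1–A.3. Let $h=h(\theta^*)$ and*
$$r_n=1\wedge\big(n\,(1\wedge np\rho)^{2h-1}\big)^{-1/2}.$$
*The following bounds hold for all $n\ge2k$ and all $p,\rho\in(0,1]$.*

*(i) There are a neighbourhood $U$ of $\theta^*$ and $C>0$ such that*
$$\sup_{\theta\in U}\mathbb E_\theta\,\Delta\big(\widehat\theta^{\,TREE},\theta\big)^2\le Cr_n^2 .$$

*(ii) For every neighbourhood $U$ of $\theta^*$, there is $c>0$ such that*
$$\inf_{\widehat\theta}\ \sup_{\theta\in U}\ \mathbb P_\theta\big(\Delta(\widehat\theta,\theta)\ge c\,r_n\big)\ge\frac14 ,$$
*where the infimum is over all estimators.*

*In particular, uniformly consistent estimation in a small neighbourhood of $\theta^*$ is possible if and only if $p\rho\gg n^{-2h/(2h-1)}$.*

The quantity $n\lambda^{2h-1}$ is the order of the number of trees with $2h-1$ edges in the observed graph. It plays the role of the sample size. The proof shows that tree densities identify $\theta^*$ when trees with up to $2h-1$ edges are allowed, and do not when one edge fewer is allowed.

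### 2.4 Values of the tree index

List the rooted trees, up to isomorphism, as $T_1,T_2,\dots$ in nondecreasing order of $w_i=v(T_i)$. Thus $(w_i)=(1,2,3,3,4,4,4,4,5,\dots)$. Let $R(j)$ be the number of rooted trees with at most $j$ vertices. For $1\le s\le k$, put
$$R_s(j)=\#\Big\{\nu\in\mathbb Z_{\ge0}^s:\ \sum_{i\le s}\nu_iw_i\le j-1\Big\},\qquad h_{k,s}=\min\{j:\ R_s(j)\ge k\}.$$
A rooted tree is determined by the multiset of its branches. Hence $R_s(j)$ counts the rooted trees with at most $j$ vertices whose branches all belong to $\{T_1,\dots,T_s\}$.

**Theorem 2.** *Let $1\le s\le k$.*

*(i) If $Q$ has rank at most $s$, then $h(\alpha,Q)\ge h_{k,s}$.*

*(ii) For Lebesgue almost every $(\alpha,W,B)$, with $\alpha$ in the simplex, $W\in\mathbb R^{k\times s}$ and $B\in\mathbb R^{s\times s}_{\rm sym}$, the parameter $(\alpha,WBW^\top)$ satisfies A.3 and has tree index $h_{k,s}$.*

*(iii) Almost every $\theta\in\Xi$ satisfies A.3 and*
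$$h(\theta)=\min\{j:\ R(j)\ge k\}.$$

Otter [15] proved that the number of rooted trees with $j$ vertices is asymptotic to $b\beta^jj^{-3/2}$, with $b>0$ and $\beta\approx2.956$. The index of almost every parameter is therefore
$$\log_\beta k+\tfrac32\log_\beta\log k+O(1).$$
The constant $\beta$ also appears when tree counts are used to test correlation between networks [12].

Matrices of low rank are much harder to estimate when the rank is not known in advance. We have $h_{k,1}=k$ and $h_{k,2}=\lceil2\sqrt k\,\rceil-1$. For fixed $s$, counting lattice points in a simplex gives $h_{k,s}\sim(s!\,w_1\cdots w_s\,k)^{1/s}$ as $k\to\infty$.

## 3 The maximum likelihood estimator and its variational approximation

### 3.1 Definition of the estimators

In this section $\rho=1$. The likelihood is
$$l(\theta)=\sum_{z}\prod_i\alpha_{z(i)}\prod_{i<j:\,X_{ij}=1}Q_{z(i)z(j)}^{A_{ij}}\big(1-Q_{z(i)z(j)}\big)^{1-A_{ij}},$$
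and $\widehat\theta^{\,ML}$ denotes a maximizer of $l$ over $\Xi$.

For probability vectors $\tau=(\tau^1,\dots,\tau^n)$ on $[k]$, let $\mathbb P_\tau$ be their product. The variational estimator $(\widehat\tau,\widehat\theta^{\,VAR})$ is a global maximizer, over all $\tau$ and all $\theta\in\Xi$, of
$$\mathcal J(\tau,\theta)=\log l(\theta)-KL\big(\mathbb P_\tau\,\|\,\mathbb P_\theta(\,\cdot\mid X,X\odot A)\big).$$
The estimator of [7] adds a refitting step. Node $i$ receives the label $\arg\max_a\widehat\tau^i_a$, with ties broken here in favour of the smallest index. Then $\widehat Q^{ML\text{-}VAR}_{ab}$ is the mean of the observed entries between the estimated communities $a$ and $b$.

### 3.2 Convergence rates

**Theorem 3.** *Assume A.1–A.3 and $\rho=1$, and let $h=h(\theta^*)$. If $n^{-2h/(2h-1)}\ll p\le1/(3n)$, then*
$$\Delta(\widehat\theta^{\,ML},\theta^*)=O_P(r_n).$$

Mean-field approximations are known to lose consistency in other models where the latent variables remain dependent given the data [17]. In our setting, the dependence between the two labels of an isolated observed pair is measured by
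$$\mu(Q)=\max_{a,b}\ \max\Big\{\big|Q_{aa}Q_{bb}-Q_{ab}^2\big|,\ \big|(1-Q_{aa})(1-Q_{bb})-(1-Q_{ab})^2\big|\Big\}.$$
Let $q^*=\sum_{a,b}\alpha^*_a\alpha^*_bQ^*_{ab}$ and $\delta=\operatorname{osc}(Q^*)$. Assumption A.3 implies $\delta>0$.

**Theorem 4.** *Assume A.1–A.3, $\rho=1$, $n^2p\gg\log n$, and $np\le L$ for some fixed $L>0$. There is $C_0$, depending only on $k$ and $\kappa$, such that with probability tending to one,*
$$\mu(\widehat Q^{VAR})\le C_0\,(L\mathrm e^{2L})^{1/2}\,\delta^2,\qquad\operatorname{osc}(\widehat Q^{VAR})\le C_0\,(L\mathrm e^{2L})^{1/4}\,\delta .\tag{3}$$
*Moreover:*

*(i) There is $L_0=L_0(k,\kappa)>0$ such that, if $L\le L_0$, then $\mathbb P\big(\Delta(\widehat\theta^{\,VAR},\theta^*)\ge\delta/4\big)\to1$ for every $\theta^*$ satisfying A.1–A.3.*

*(ii) For every $L$, the estimator $\widehat\theta^{\,VAR}$ is inconsistent on a nonempty open set of parameters satisfying A.1–A.3.*

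*(iii) If $np\to0$, some diagonal entry of $\widehat Q^{ML\text{-}VAR}$ is within $o_P(1)$ of the set $\{q^*,1\}$. Hence $\widehat Q^{ML\text{-}VAR}$ is inconsistent whenever $q^*$ is not a diagonal entry of $Q^*$.*

Throughout the range $n^{-2h/(2h-1)}\ll p\ll1/n$, the maximum likelihood estimator thus converges at the minimax rate, while its variational approximation merges all the communities. Since Theorem 4 concerns the global maximizer, no better initialization or optimization algorithm can remove this failure.

## 4 Examples

**Two communities.** Here $h=2$ for every parameter satisfying A.3. With $\rho=1$, it is necessary and sufficient to observe $n^2p\gg n^{2/3}$ random pairs. For $np\le1$, the rate is $1\wedge n^{-2}p^{-3/2}$. The lower bound uses the matrices
$$Q^*+\varepsilon\begin{pmatrix}\alpha_2^2&-\alpha_1\alpha_2\\-\alpha_1\alpha_2&\alpha_1^2\end{pmatrix}.$$

**Almost every parameter.** The first values of $R(j)$ are $1,2,4,8,17,37,85,200$. Theorems 1 and 2 give the following thresholds for $\rho=1$.

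| $k$ | 2 | 3–4 | 5–8 | 9–17 | 18–37 | 38–85 |
|---|---|---|---|---|---|---|
| $h$ | 2 | 3 | 4 | 5 | 6 | 7 |
| threshold for $p$ | $n^{-4/3}$ | $n^{-6/5}$ | $n^{-8/7}$ | $n^{-10/9}$ | $n^{-12/11}$ | $n^{-14/13}$ |

These exponents cannot be found by counting parameters. For $k=5$ there are $19$ parameters and $24$ trees with between one and six edges. Yet these $24$ densities identify no interior parameter.

**The effect of the rank.** For $k=100$, the index is $8$ for almost every matrix, $19$ for almost every matrix of rank two, and $100$ for every matrix of rank one satisfying A.3.

## 5 Conclusion

For a fixed number of communities with distinct degrees, the tree index determines both the sampling threshold and the local minimax rate for $(\alpha,Q)$. The threshold lies polynomially below $1/n$. Tree counts and maximum likelihood reach it, whereas the mean-field approximation needs $np\to\infty$. Our constants depend on $k$ and $\theta^*$. We have not treated a growing number of communities, parameters with tied degrees, or the variational estimator in the range $1\ll np\lesssim\log n$.

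## A Proofs

We view $X$ as a graph on $[n]$. Given $X$, the observations on its different connected components are independent. When $\rho=1$, we write $P^H_\theta$ for the law of the observations on a component $H$, which is a distribution on $\{0,1\}^{E(H)}$.

We use three standard facts about $X$, stated for $\rho=1$, so that $\lambda=np$.

- **(F1)** By Cayley's formula, the expected number of subtrees with $v$ vertices is $\binom nvv^{v-2}p^{v-1}\le n\,\mathrm e^v\lambda^{v-1}$.
- **(F2)** Let $\lambda\le1$. The expected number of components that have at most $2k$ vertices and contain a cycle is at most $C$. Indeed, such a component with $v$ vertices has at least $v$ edges, and $n^vp^v\le1$.
- **(F3)** Let $T$ be a fixed tree, and suppose that $\lambda$ is bounded and $n\lambda^{e(T)}\to\infty$. The number $n_T$ of components isomorphic to $T$ satisfies
$$n_T=(1+o_P(1))\,n\lambda^{e(T)}\mathrm e^{-v(T)\lambda}/|\mathrm{Aut}(T)| .$$

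For (F3), the mean of $n_T$ is asymptotic to this expression. Two distinct overlapping copies of $T$ cannot both be components. For two disjoint copies, the joint probability is $(1-p)^{-v(T)^2}=1+o(1)$ times the product of the probabilities. Chebyshev's inequality concludes.

### A.1 Proof of Theorem 1

The proof rests on four statements. First, for all $\theta\in\Xi$ and $T\in\mathcal T$,
$$\mathbb E_\theta\big(\widehat t_T-t_T(\theta)\big)^2\le C/N_{e(T)}.\tag{4}$$
Second, there is a neighbourhood $U$ of $\theta^*$ such that, for all $\theta\in U$ and all $\theta'\in\Xi$,
$$\Delta(\theta,\theta')\le C\max_{e(T)\le2h-1}|t_T(\theta)-t_T(\theta')| .\tag{5}$$
By the definition of $h$, there is a vector $u$ with $\|u\|=1$ that is orthogonal to $V_{h-1}(\theta^*)$ for $\langle\cdot,\cdot\rangle_{\alpha^*}$. Put $\theta_\varepsilon=(\alpha^*,Q^*+\varepsilon uu^\top)$. Third,
$$t_T(\theta_\varepsilon)=t_T(\theta^*)\quad\text{for all }\varepsilon\text{ and all trees with }e(T)\le2h-2 .\tag{6}$$
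Fourth, if $\lambda\le1$ and $\theta_\varepsilon\in\Xi$, the laws of the data satisfy
$$KL(\mathbb P_{\theta^*}\|\mathbb P_{\theta_\varepsilon})\le C\varepsilon^2\,(N_{2h-1}+1).\tag{7}$$

*Upper bound.* Let $\theta\in U$ and $Z=\max_{T\in\mathcal T}\sqrt{N_{e(T)}}\,|\widehat t_T-t_T(\theta)|$. By (4), $\mathbb E_\theta Z^2\le C$. The functions $t_T$ are Lipschitz on $\Xi$ and $N_j\le n$. Hence the criterion in (2) is at most $Z+C$ at the point of $\Xi_n$ closest to $\theta$. It follows that, for all $T\in\mathcal T$,
$$\sqrt{N_{e(T)}}\,\big|t_T(\widehat\theta^{\,TREE})-t_T(\theta)\big|\le2Z+C .$$
Since $N_j$ is nonincreasing in $j$, (5) gives $\Delta(\widehat\theta^{\,TREE},\theta)\le C(Z+1)N_{2h-1}^{-1/2}$. As $\Delta\le1$, this proves (i).

*Lower bound.* By A.3, no nontrivial permutation fixes $\theta^*$. Therefore $\Delta(\theta^*,\theta')=\|\theta^*-\theta'\|$ for all $\theta'$ close to $\theta^*$. Let $\varepsilon=c'r_n$, where $c'$ is a small constant.

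If $\lambda\le1$, take $\theta'=\theta_\varepsilon$. Since $r_n^2(N_{2h-1}+1)\le2$, (7) gives $KL(\mathbb P_{\theta^*}\|\mathbb P_{\theta'})\le1/2$.

If $\lambda>1$, then $r_n=n^{-1/2}$, and we take $\theta'=(\alpha^*+\varepsilon(1,-1,0,\dots,0),Q^*)$. Revealing the labels can only increase the divergence, so it is at most $Cn\varepsilon^2\le1/2$.

In both cases, A.2 ensures that $\theta'\in U$ when $c'$ is small, and $\Delta(\theta^*,\theta')=\varepsilon$. By Pinsker's inequality, the total variation distance between the two laws is at most $1/2$. Every estimator therefore has an error of at least $\varepsilon/2$ with probability at least $1/4$ under one of them. This proves (ii).

**Proof of Equation (4).** The estimator $\widehat t_T$ is unbiased. Write $v=v(T)$ and $e=e(T)$. The terms indexed by two injections with disjoint images are independent.

There are at most $Cn^{2v-j}$ pairs of injections whose images share exactly $j\ge1$ vertices. The common edges of the two copies of $T$ form a forest on these $j$ vertices, so the union of the copies has at least $2e-j+1$ edges. Given the labels, each of these edges is present in $X\odot A$ independently, with probability at most $p\rho$. The covariance of the two terms is thus at most $(p\rho)^{2e-j+1}$, and
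$$\operatorname{Var}(\widehat t_T)\le C\sum_{j=1}^{e+1}\frac1{n^j(p\rho)^{j-1}}=C\sum_{j=1}^{e+1}\frac1{n\lambda^{j-1}}\le\frac C{N_e}.$$

**Proof of Equation (5).** We adapt the matrix pencil of [9], replacing stars by general rooted trees. Choose rooted trees $S_1,\dots,S_k$ with at most $h$ vertices, where $S_1$ is the single vertex, such that the matrix $F=(f_{S_j}(a))_{a,j}$ is invertible at $\theta^*$. For any $\theta\in\Xi$, define the symmetric matrices
$$G=F^\top\operatorname{diag}(\alpha)F,\qquad M=F^\top\operatorname{diag}(\alpha d)F,\qquad J=F^\top\operatorname{diag}(\alpha)\,Q\operatorname{diag}(\alpha)F .$$
Their entries are densities of trees with at most $2h-1$ edges:

- $G_{ij}$ is the density of the tree obtained by merging the roots of $S_i$ and $S_j$;
- $M_{ij}$ is the density of this tree with one more leaf attached to the merged root;
- $J_{ij}$ is the density of the tree obtained by joining the roots of $S_i$ and $S_j$ by an edge.

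If $G$ is invertible, so is $F$, and $G^{-1}M=F^{-1}\operatorname{diag}(d)F$. Suppose also that the eigenvalues of $G^{-1}M$ are simple. Let $(\mathbf e_a)$ be the canonical basis. The spectral projector associated with the eigenvalue $d_a$ is $\Pi_a=F^{-1}\mathbf e_a\mathbf e_a^\top F$. Since $F\mathbf e_1=\mathbf 1$, the vector $y_a=\Pi_a\mathbf e_1$ equals $F^{-1}\mathbf e_a$. Consequently
$$\alpha_a=y_a^\top Gy_a,\qquad Q_{ab}=\frac{y_a^\top Jy_b}{(y_a^\top Gy_a)(y_b^\top Gy_b)} .\tag{8}$$

At $\theta^*$, the matrix $G$ is positive definite, and the eigenvalues of $G^{-1}M$ are simple by A.3. Projectors associated with simple eigenvalues depend smoothly on the matrix. Hence, with the eigenvalues in increasing order, (8) defines a Lipschitz map on a closed ball of symmetric triples, centred at $(G,M,J)(\theta^*)$ and of some radius $2\eta>0$. Whenever the triple of a parameter $\theta\in\Xi$ lies in this ball, the map returns $\theta$ with its communities sorted by degree.

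Let $U$ be the set of parameters whose triple is within distance $\eta$ of the centre, and let $\theta\in U$. If the triple of $\theta'$ lies in the ball, (5) follows from the Lipschitz property. Otherwise, the maximum in (5) is at least $\eta$, while $\Delta\le1$.

**Proof of Equation (6).** Expand the product of the factors $Q^*_{\xi_i\xi_j}+\varepsilon u(\xi_i)u(\xi_j)$ over the edges $ij$ of $T$. The terms are indexed by the set $E'$ of edges on which the second summand is chosen. The empty set contributes $t_T(\theta^*)$.

If $E'\ne\emptyset$, the expectation factorizes over the connected components of the forest obtained by deleting $E'$ from $T$. Contracting these components gives a tree with at least one edge, and hence with at least two leaves. So at least two components are incident to exactly one edge of $E'$. Since $v(T)\le2h-1$, one of them, say $S$, has at most $h-1$ vertices. Root $S$ at the endpoint of its edge in $E'$. The factor of $S$ is then $\langle u,f_S\rangle_{\alpha^*}$, which is zero because $f_S\in V_{h-1}(\theta^*)$.

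**Proof of Equation (7).** We first reduce to the case $\rho=1$. Write $A=Y\odot\widetilde A$, where $\widetilde A$ follows the model with $\rho=1$, and $Y$ is an independent matrix of $\operatorname{Bernoulli}(\rho)$ entries. Then $\widetilde X=X\odot Y$ is a sampling matrix with rate $p\rho$, and $X\odot A=\widetilde X\odot\widetilde A$. The conditional law of $X$ given $(\widetilde X,\widetilde A)$ does not depend on $\theta$ or on $\widetilde A$. The data are thus obtained from $(\widetilde X,\widetilde X\odot\widetilde A)$ by a randomization that does not depend on $\theta$. This cannot increase the divergence, and $\lambda$ is unchanged.

Now let $\rho=1$. Then
$$KL(\mathbb P_{\theta^*}\|\mathbb P_{\theta_\varepsilon})=\mathbb E\sum_HKL\big(P^H_{\theta^*}\|P^H_{\theta_\varepsilon}\big),$$
where the sum is over the components of $X$.

Suppose that $H$ is a tree with at most $2h-2$ edges. Expanding the factors $1-Q_{ab}$ shows that each probability under $P^H_\theta$ is a polynomial in the densities of the subtrees of $H$. By (6), such a component contributes zero.

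For any other component, the labels have the same law under both parameters. Revealing them gives the bound $KL(P^H_{\theta^*}\|P^H_{\theta_\varepsilon})\le e(H)\varepsilon^2/(\kappa(1-\kappa))$. It remains to count the edges in these components.

In a component with at least $2h$ vertices, every edge belongs to a subtree with exactly $2h$ vertices. By (F1), the expected number of such edges is at most $Cn\lambda^{2h-1}$. The remaining components have fewer than $2h$ vertices and contain a cycle. By (F2), their expected total number of edges is at most $C$. This proves (7). $\square$

### A.2 Proof of Theorem 2

**Proof of (i).** Go through the vectors $Kf_{T_1},Kf_{T_2},\dots$ in order, and keep each one that is not in the span of its predecessors. Since $K$ has rank at most $s$, we keep at most $s$ vectors. Call them $g_m=Kf_{T_{i_m}}$, where $i_1<i_2<\cdots$.

Each $Kf_{T_i}$ is a linear combination of the $g_m$ with $i_m\le i$, and these satisfy $w_m\le w_{i_m}\le w_i$. The branches of a tree with at most $j$ vertices have at most $j-1$ vertices in total. By (1), the space $V_j$ is therefore contained in the span of the monomials $\prod_mg_m^{\nu_m}$ with $\sum_m\nu_mw_m\le j-1$. Thus $\dim V_j\le R_s(j)$, which proves (i).

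**Proof of (ii).** By (1), the coordinates $f_T(a)$ are polynomials in $(\alpha,Q)$. We may therefore evaluate them at any real symmetric $Q$ and any real $\alpha$ with $\sum_a\alpha_a=1$. It suffices to find one such point, of the form $Q=WBW^\top$, at which $V_{h_{k,s}}=\mathbb R^k$. Some $k\times k$ minor of the matrix $(f_T(a))_{a\in[k],\,v(T)\le h_{k,s}}$ is then a nonzero polynomial in $(\alpha,W,B)$, so it is nonzero almost everywhere. Together with (i), this gives the value of the index. The construction below is related to the independence of the elementary weights of Runge–Kutta methods [4]; here we must also control the number of communities.

Call a real parameter $(\alpha^\circ,Q^\circ)$ with $s$ communities an *$s$-core* if all the $\alpha^\circ_a$ are nonzero, $Q^\circ$ is invertible, and $f_{T_1},\dots,f_{T_s}$ form a basis of $\mathbb R^s$.

**Claim.** *Suppose that an $s$-core exists. Let $\mathcal S$ be a finite set of rooted trees that contains $T_1,\dots,T_s$, and whose members have all their branches in $\{T_1,\dots,T_s\}$. If $s\le k'\le|\mathcal S|$, there is a real parameter with $k'$ communities and $Q=WBW^\top$, where $W\in\mathbb R^{k'\times s}$, for which the vectors $f_T$, $T\in\mathcal S$, span $\mathbb R^{k'}$.*

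To prove the claim, we add communities of weight zero to the core. For $a\le s$, let $x_a\in\mathbb R^s$ be row $a$ of $Q^\circ$. The vectors $x_{s+1},\dots,x_{k'}$ will be chosen below. Set
$$\alpha=(\alpha^\circ,0,\dots,0),\qquad Q_{ab}=x_a^\top(Q^\circ)^{-1}x_b .$$
Then $Q$ has the required form, and $Q_{ab}=x_a(b)$ for all $b\le s$. Since the new weights vanish, the values of $f_T$ on the first $s$ communities are those of the core.

For $i\le s$, consider the linear form
$$\ell_i(x)=\sum_{b\le s}\alpha^\circ_b\,f_{T_i}(b)\,x(b).$$
By the definition of a core, $\ell_1,\dots,\ell_s$ are linearly independent. If $T\in\mathcal S$ has $\nu_i(T)$ branches equal to $T_i$, then (1) gives, for every $a\le k'$,
$$f_T(a)=\psi_T(x_a),\qquad\text{where }\ \psi_T=\prod_{i\le s}\ell_i^{\,\nu_i(T)} .$$
Distinct trees give distinct monomials in $\ell_1,\dots,\ell_s$, so the polynomials $\psi_T$ are linearly independent. Equivalently, the vectors $\psi(x)=(\psi_T(x))_{T\in\mathcal S}$, $x\in\mathbb R^s$, span $\mathbb R^{\mathcal S}$.

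The vectors $\psi(x_1),\dots,\psi(x_s)$ are independent, because $\mathcal S$ contains $T_1,\dots,T_s$. Since $k'\le|\mathcal S|$, we can choose $x_{s+1},\dots,x_{k'}$ one at a time so that $\psi(x_1),\dots,\psi(x_{k'})$ are independent. This proves the claim.

We now show by induction that $s$-cores exist for all $s$. The case $s=1$ is immediate. A branch of $T_i$ has fewer vertices than $T_i$, so it precedes $T_i$ in the list. Given an $s$-core, we may therefore apply the claim with $\mathcal S=\{T_1,\dots,T_{s+1}\}$ and $k'=s+1$. It shows that $\det(f_{T_i}(a))_{a,i\le s+1}$ is a nonzero polynomial in $(\alpha,Q)$. So are $\det Q$ and $\prod_a\alpha_a$. Any point at which none of the three vanishes is an $(s+1)$-core.

Finally, let $\mathcal S$ be the set of rooted trees with at most $h_{k,s}$ vertices whose branches belong to $\{T_1,\dots,T_s\}$. Then $|\mathcal S|=R_s(h_{k,s})\ge k\ge s$. In particular $R(h_{k,s})\ge s$, so $T_1,\dots,T_s$ have at most $h_{k,s}$ vertices and belong to $\mathcal S$. The claim with $k'=k$ provides the required point.

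Assumption A.3 also holds almost everywhere. Indeed, the polynomial $\prod_{a<b}(d_a-d_b)$ is nonzero at $Q=yy^\top$ when $\alpha$ is positive and $y$ has distinct positive coordinates.

**Proof of (iii).** The case $s=k$ above shows that the same minor is a nonzero polynomial in $(\alpha,Q)$. Thus almost every $\theta\in\Xi$ satisfies A.3 and $h(\theta)=h_{k,k}$. We always have $R_k(j)\le R(j)$. Conversely, if $R(j)\ge k$, then $T_1,\dots,T_k$ are all counted by $R_k(j)$. Hence $h_{k,k}=\min\{j:R(j)\ge k\}$. $\square$

### A.3 Proof of Theorem 3

Write $N=N_{2h-1}$, so that $N\to\infty$. Call a component of $X$ *small* if it is a tree with at most $2h-1$ edges, and *large* otherwise. Sums over $T$ below run over the trees with between $1$ and $2h-1$ edges. By (F3), with probability tending to one, $n_T\ge cN$ for all these trees.

Identify each component isomorphic to $T$ with $T$, by a rule that depends only on $X$. Given $X$, the observations on these components form an i.i.d. sample from $P^T_{\theta^*}$. Let $\widehat P^T$ be its empirical law. Then
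$$\log\frac{l(\theta)}{l(\theta^*)}=\sum_Tn_T\Big[KL\big(\widehat P^T\|P^T_{\theta^*}\big)-KL\big(\widehat P^T\|P^T_\theta\big)\Big]+S(\theta),\tag{9}$$
where $S(\theta)$ is the sum of the log-likelihood ratios of the large components. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\sum_Tn_T\,KL\big(\widehat P^T\|P^T_{\theta^*}\big)=O_P(1).$$
We show below that, uniformly over $\theta\in\Xi$,
$$S(\theta)\le O_P(\sqrt N)\,\|\theta-\theta^*\| .\tag{10}$$

The likelihood is invariant under permutations of the communities. We may therefore label $\widehat\theta=\widehat\theta^{\,ML}$ so that $\|\widehat\theta-\theta^*\|=\Delta(\widehat\theta,\theta^*)$, and we denote this quantity by $\Delta$. Since (9) is nonnegative at $\widehat\theta$,
$$\sum_Tn_T\,KL\big(\widehat P^T\|P^T_{\widehat\theta}\big)\le O_P(1)+O_P(\sqrt N)\,\Delta .$$
The density $t_T(\theta)$ is the probability under $P^T_\theta$ that all the entries equal one. By Pinsker's inequality and the triangle inequality,
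$$|t_T(\widehat\theta)-t_T(\theta^*)|^2\le KL\big(\widehat P^T\|P^T_{\widehat\theta}\big)+KL\big(\widehat P^T\|P^T_{\theta^*}\big).$$
Combining these bounds with (5) yields $N\Delta^2\le O_P(1)+O_P(\sqrt N)\Delta$. Hence $\Delta=O_P(N^{-1/2})$.

**Proof of Equation (10).** Let $\bar S=S-\mathbb E[S\mid X]$. We have $\mathbb E[S(\theta)\mid X]\le0$ and $\bar S(\theta^*)=0$, and $\Xi$ is convex. It is thus enough to prove that $\sup_\Xi\|\nabla\bar S\|=O_P(\sqrt N)$. Derivatives are taken in the $D$ free coordinates.

Each probability $P^H_\theta(x)$ is a sum of products of $v(H)+e(H)\le v(H)^2$ affine functions of $\theta$, each of which is at least $\kappa$ on $\Xi$. For every multi-index $\gamma\neq0$, it follows that
$$|\partial^\gamma P^H_\theta(x)|\le\big(v(H)^2/\kappa\big)^{|\gamma|}P^H_\theta(x),\qquad\text{and hence}\qquad|\partial^\gamma\log P^H_\theta(x)|\le C_\gamma\,v(H)^{2|\gamma|}.$$
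The Sobolev inequality on the convex body $\Xi$ gives
$$\sup_\Xi\|\nabla\bar S\|^2\le C\sum_{1\le|\gamma|\le D+1}\int_\Xi(\partial^\gamma\bar S)^2 .$$
Given $X$, each $\partial^\gamma\bar S(\theta)$ is a sum of independent centred terms, one for each large component. A large component has more than $2h$ vertices or contains a cycle. By (F1) and (F2),
$$\mathbb E\sup_\Xi\|\nabla\bar S\|^2\le C\,\mathbb E\sum_{H\text{ large}}v(H)^{4D+4}\le C+Cn\sum_{v>2h}v^{4D+4}\mathrm e^v\lambda^{v-1}\le C(1+N).$$
The last step uses $\mathrm e\lambda\le\mathrm e/3<1$. Markov's inequality concludes. $\square$

### A.4 Proof of Theorem 4

In this proof, $c$ and $C$ depend only on $k$ and $\kappa$. An *isolated pair* is a component of $X$ with one edge. For $x\in\{0,1\}$, let $m_x$ be the number of isolated pairs on which $A$ equals $x$. Given $X$, the values on the isolated pairs are i.i.d. $\operatorname{Bernoulli}(q^*)$. Since $n\lambda\to\infty$, (F3) gives
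$$m_x=(1+o_P(1))\,(q^*)^x(1-q^*)^{1-x}\,\mathrm e^{-2\lambda}\,\frac{n\lambda}2 .\tag{11}$$
Let $\theta_0=(\alpha^*,q^*\mathbf 1\mathbf 1^\top)$, which belongs to $\Xi$. We establish three inequalities. For all $\tau$ and all $\theta\in\Xi$,
$$\mathcal J(\tau,\theta)\le\log l(\theta)-c\,(m_0\wedge m_1)\,\mu(Q)^2,\tag{12}$$
$$\operatorname{osc}(Q)^2\le C\mu(Q).\tag{13}$$
Moreover, with probability tending to one,
$$\sup_{\theta\in\Xi}\log l(\theta)\le\log l(\theta_0)+Cn\lambda^2\delta^4+C\log n .\tag{14}$$

Under $\theta_0$, the posterior law of the labels is the prior, which is a product measure. Hence $\mathcal J(\widehat\tau,\widehat\theta^{\,VAR})\ge\log l(\theta_0)$. With (11), (12) and (14), we obtain, with probability tending to one,
$$\mu(\widehat Q^{VAR})^2\le C\mathrm e^{2\lambda}\Big(\lambda\delta^4+\frac{\log n}{n\lambda}\Big).$$
Since $n\lambda\gg\log n$ and $\lambda\le L$, this gives the first bound in (3). The second follows from (13).

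*Statement (i).* Choose $L_0$ such that $C_0(L_0\mathrm e^{2L_0})^{1/4}\le1/2$. Then $\operatorname{osc}(\widehat Q^{VAR})\le\delta/2$, which forces $\Delta(\widehat\theta^{\,VAR},\theta^*)\ge\delta/4$.

*Statement (ii).* The function $\mu$ is continuous and invariant under permutations. By (3), the estimator is inconsistent on the open set of parameters that satisfy A.2, A.3 and
$$\mu(Q^*)>C_0(L\mathrm e^{2L})^{1/2}\operatorname{osc}(Q^*)^2 .$$
Take $\alpha^*$ with distinct coordinates larger than $\kappa$, and $Q^*=\frac12\mathbf 1\mathbf 1^\top+\varepsilon I$. The degrees $\frac12+\varepsilon\alpha^*_a$ are distinct, $\mu(Q^*)\ge\varepsilon$, and $\operatorname{osc}(Q^*)=\varepsilon$. This parameter lies in the set when $\varepsilon>0$ is small.

*Statement (iii).* If $np\to0$, then (3) holds for every $L>0$, so $\operatorname{osc}(\widehat Q^{VAR})=o_P(1)$. The objective $\mathcal J(\cdot,\widehat\theta^{\,VAR})$ is a sum over the components of $X$. On an isolated pair with value $x$, the two vectors $\widehat\tau^i,\widehat\tau^j$ maximize
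$$\Psi_x(\tau,\tau')=\tau^\top\Lambda^x\tau'+\sum_a\tau_a\log\frac{\widehat\alpha_a}{\tau_a}+\sum_a\tau'_a\log\frac{\widehat\alpha_a}{\tau'_a},$$
where $\Lambda^x_{ab}=x\log\widehat Q^{VAR}_{ab}+(1-x)\log(1-\widehat Q^{VAR}_{ab})$.

Consider a direction $(y,y')$ in which both vectors have zero sum. The Cauchy–Schwarz inequality gives $\sum_ay_a^2/\tau_a\ge\|y\|_1^2$. The second derivative of $\Psi_x$ in this direction is therefore at most
$$2\operatorname{osc}(\Lambda^x)\,\|y\|_1\|y'\|_1-\|y\|_1^2-\|y'\|_1^2 .$$
With probability tending to one, $\operatorname{osc}(\Lambda^x)<1$ for both values of $x$. Then $\Psi_x$ is strictly concave and symmetric in $(\tau,\tau')$, so its maximizer is unique and satisfies $\tau=\tau'$. All the endpoints of isolated pairs with value $x$ thus receive the same label $a_x$.

The total number of observed pairs is $(1+o_P(1))n\lambda/2$. By (11), only $o_P(n\lambda)$ of them are not isolated. It follows that $\widehat Q^{ML\text{-}VAR}_{a_1a_1}$ equals $1+o_P(1)$ if $a_0\ne a_1$, and $q^*+o_P(1)$ if $a_0=a_1$. Since the entries of $Q^*$ are at most $1-\kappa$, this proves (iii).

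**Proof of Equation (12).** Both $\mathbb P_\tau$ and the posterior factorize over the components of $X$. The divergence in $\mathcal J$ is therefore at least the sum of the divergences on the isolated pairs.

On an isolated pair with value $1$, the posterior is $\pi_{ab}=\alpha_a\alpha_bQ_{ab}/q$, where $q=\alpha^\top Q\alpha\le1$. Let $\zeta=KL(\tau^i\otimes\tau^j\|\pi)$. By Pinsker's inequality, $|\pi_{ab}-\tau^i_a\tau^j_b|\le\sqrt{\zeta/2}$ for all $a,b$. All the $2\times2$ minors of $\tau^i\otimes\tau^j$ vanish, so
$$\kappa^4\,|Q_{aa}Q_{bb}-Q_{ab}^2|\le|\pi_{aa}\pi_{bb}-\pi_{ab}\pi_{ba}|\le4\sqrt{\zeta/2}.$$
The same argument applies to the pairs with value $0$, with $1-Q_{ab}$ in place of $Q_{ab}$. For at least one of the two values, every isolated pair thus contributes at least $c\,\mu(Q)^2$.

**Proof of Equation (13).** Write $\mu=\mu(Q)\le1$. For all $a,b$,
$$\big|\sqrt{Q_{aa}Q_{bb}}-Q_{ab}\big|\le\frac\mu{2\kappa},\qquad\big|\sqrt{(1-Q_{aa})(1-Q_{bb})}-(1-Q_{ab})\big|\le\frac\mu{2\kappa}.$$
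Adding these two bounds gives
$$\big(\sqrt{Q_{aa}}-\sqrt{Q_{bb}}\big)^2+\big(\sqrt{1-Q_{aa}}-\sqrt{1-Q_{bb}}\big)^2\le\frac{2\mu}\kappa .$$
Hence $|Q_{aa}-Q_{bb}|\le C\sqrt\mu$. By the first bound, $Q_{ab}$ is within $C\mu$ of a number between $Q_{aa}$ and $Q_{bb}$. This proves (13).

**Proof of Equation (14).** The function $\log l$ is $Cn^2$-Lipschitz on $\Xi$, and $\mathbb E_{\theta^*}[l(\theta)/l(\theta^*)]=1$ for every $\theta$. Apply Markov's inequality and a union bound over an $n^{-2}$-net of $\Xi$ with $O(n^{2D})$ points. With probability tending to one,
$$\sup_\Xi\log l\le\log l(\theta^*)+C\log n .$$

It remains to compare $\theta^*$ with $\theta_0$. Let $z,z'$ be two independent label functions with law $(\alpha^*)^{\otimes n}$, and put
$$\Gamma_{ij}=\frac{(Q^*_{z(i)z(j)}-q^*)(Q^*_{z'(i)z'(j)}-q^*)}{q^*(1-q^*)} .$$
Integrating over each pair $(X_{ij},A_{ij})$ under $\theta_0$ gives
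$$\mathbb E_{\theta^*}\frac{l(\theta^*)}{l(\theta_0)}=\mathbb E_{\theta_0}\Big(\frac{l(\theta^*)}{l(\theta_0)}\Big)^2=\mathbb E\prod_{i<j}(1+p\Gamma_{ij})\le\mathbb E\exp\Big(p\sum_{i<j}\Gamma_{ij}\Big).$$
The average $\bar\Gamma$ of the $\Gamma_{ij}$ is a centred U-statistic of order two in the i.i.d. variables $(z(i),z'(i))$. Its kernel is bounded in absolute value by $b_0=\delta^2/(\kappa(1-\kappa))$. Hoeffding's bound for such statistics [10, Section 5] states that, for all $t>0$,
$$\mathbb E\,\mathrm e^{t\bar\Gamma}\le\exp\Big(\frac{t^2b_0^2}{2\lfloor n/2\rfloor}\Big).$$
Taking $t=p\binom n2\le n\lambda/2$ gives $\mathbb E_{\theta^*}[l(\theta^*)/l(\theta_0)]\le\exp(Cn\lambda^2\delta^4)$. By Markov's inequality, with probability at least $1-1/n$,
$$\log l(\theta^*)\le\log l(\theta_0)+Cn\lambda^2\delta^4+\log n .$$
This proves (14) and completes the proof of Theorem 4. $\square$
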